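\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\g}{\overline{\gamma}}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\lmax}{\ell_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Optimal Relative Throughput\\
for Two Packet Lengths under Adversarial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packets of two lengths, in ratio $\gamma>1$, are sent over a link whose errors are chosen by an adversary and reported to the sender at once. Fern\'andez Anta, Georgiou, Kowalski, Widmer and Zavou showed that, under adversarial arrivals, the best relative throughput of a deterministic non-preemptive online algorithm is $\lfloor\gamma\rfloor/(\gamma+\lfloor\gamma\rfloor)$, and that their algorithm SL-Preamble attains it. We give a short, self-contained proof of this theorem, for the same algorithm and every real $\gamma>1$. The analysis cuts the execution at a single moment and makes one count on each side of the cut. It needs no induction, and it bounds the throughput at every finite time, with an additive loss of at most three long packets. A similar cut gives a short proof of their guarantee for algorithm CSL-Preamble under Poisson arrivals.
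\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sender that cannot foresee link errors takes a risk with either kind of packet. A long packet may be destroyed just before it ends. A short packet is safer, but sending it uses up a packet that would have fitted into a later, narrower gap between errors. Fern\'andez Anta et al.~\cite{FGKWZ} determined the exact price of this uncertainty for two lengths $\lmin<\lmax$ and instantaneous error feedback. Put $\gamma=\lmax/\lmin$ and $\g=\lfloor\gamma\rfloor$. Their main result (Theorems~1 and~2 of the arXiv version, whose numbering we use) says that under adversarial arrivals the optimal \emph{relative throughput}, the long-run ratio of online to offline delivered length, is
\[
\frac{\g}{\gamma+\g}\,.
\]
The optimal algorithm, SL-Preamble, takes two sentences to describe. Our aim is an analysis of comparable simplicity.

\begin{table}[t]
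\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{2.7cm}|p{3.0cm}|p{6.4cm}|}
\hline
Analysis & Algorithm & Stated guarantee & Structure of the proof\\
\hline\hline
\cite{FGKWZ} & SL-Preamble & $\g/(\gamma+\g)$ & four phase types, two kinds of execution, induction over phases\\
\hline
\cite{JKL} & Greedy and variants & $\g/(\gamma+\g)$ & induction over lengths, with three subintervals and an auxiliary offline schedule in each step\\
\hline
\cite{BJSV} & PrudentGreedy and a variant & $1/3$; the variant has $1/2$ for integer $\gamma$ & one critical time per length, master theorem with two conditions on segments\\
\hline
Here & SL-Preamble & $\g/(\gamma+\g)$ & one cut, one count on each side\\
\hline
\end{tabular}
\caption{Lower bounds on relative throughput for two lengths, adversarial arrivals and no speedup. The analyses in \cite{JKL,BJSV} also cover more than two lengths, which ours does not.}
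\label{t:summary}
\end{table}

\paragraph{Contributions.}
The throughput values below are those of~\cite{FGKWZ}. What we contribute is a simpler derivation, which uses no lemma from earlier work.

\medskip\noindent\emph{Bounds for adversarial arrivals:}
We prove (Section~\ref{sec:adv}) that, for all arrivals, errors and times, the lengths delivered by SL-Preamble and by the offline optimum satisfy
\[
L_{\OPT}\le\Bigl(1+\frac{\gamma}{\g}\Bigr)L_{\Alg}+3\lmax .
\]
Two choices make the proof short. First, we cut the execution at the last moment when fewer than $\g$ short packets are pending. After that moment the algorithm is never idle, and every error triggers a preamble. Second, before the cut we count only those packets of the optimum that the algorithm has \emph{not} delivered. Fewer than $\g$ of them are short. A long one stays in the algorithm's queue all the way to the cut, so periods without long packets need no separate treatment. We also prove the matching upper bound, so that the whole theorem is in one place.

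\medskip\noindent\emph{Bound for stochastic arrivals:}
We reprove (Section~\ref{sec:stoch}) the guarantee for CSL-Preamble under Poisson arrivals \cite[Theorem~5]{FGKWZ}. A deterministic inequality and the law of large numbers replace the Chernoff bounds and the modified time line of the original. We do not revisit the stochastic upper bounds or the appendix results of~\cite{FGKWZ}.

\paragraph{Related work.}
Table~\ref{t:summary} compares the closest analyses. The proof in~\cite{FGKWZ} sorts error-free periods into four types. It then argues separately according to whether one of the types occurs finitely or infinitely often, using an induction over periods in the second case. From that paper we take the algorithms, the adversary (slightly simplified), and the estimate for a period that opens with a preamble, which appears in Lemma~\ref{l:late}. Zavou and Fern\'andez Anta~\cite{ZF} carry the original analysis over to parallel machines.

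Jurdzinski, Kowalski and Lorys~\cite{JKL} treat any fixed number of lengths with different algorithms. In their Lemma~2, an online packet pays once for its own offline transmission, and once for the long offline packet that is on the link when its group is completed. Our Lemma~\ref{l:early} adapts this double charge, and Lemma~\ref{l:sl} uses the same count of completions during an offline transmission.

B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV} analyze a third algorithm, for general lengths and with speedup. They cut the execution at \emph{critical times}, one per length, at which little of that length is pending. Our cut is a close relative of their first critical time. Counting only undelivered packets makes a second cut unnecessary, along with the estimates for the segment that it creates.

\section{Model}
\label{sec:model}

\paragraph{Network setting.}
We use the model of~\cite{FGKWZ} and choose units so that $\lmin=1$ and $\lmax=\gamma>1$. Packets of these lengths are called \emph{short} and \emph{long}. Time is continuous and starts at $0$. The link carries one packet at a time, and a packet of length $\ell$ started at time $s$ needs the interval $[s,s+\ell)$.

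\paragraph{Arrival models.}
\emph{Adversarial} arrivals have arbitrary times and lengths. \emph{Stochastic} arrivals form a Poisson process of rate $\lambda>0$, in which each packet is independently short with probability $p\in(0,1)$ and long otherwise.

\paragraph{Packet bit errors.}
An adaptive adversary chooses the error times. If no error falls in $(s,s+\ell)$, the packet started at $s$ is \emph{delivered} at time $s+\ell$. Otherwise the transmission ends at the first such error, the sender learns this immediately, and the packet must later be sent again from its beginning. Transmissions are non-preemptive: only an error ends one early. A bounded interval contains finitely many error times and arrival times.

A packet is \emph{pending} at time $s$ if it has arrived by $s$ and the online algorithm has not delivered it by $s$. In particular, the packet being transmitted is pending. A decision made at time $s$ takes into account the arrivals, deliveries and errors at $s$.

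\paragraph{Efficiency metric: \emph{Relative throughput}.}
Fix the arrivals and the errors. Let $L_X(t)$ be the total length that an algorithm or schedule $X$ delivers by time $t$, and let $L_{\OPT}(t)$ be the maximum of $L_{\OFF}(t)$ over all offline schedules $\OFF$. As in~\cite{FGKWZ}, the adversary must allow $L_{\OPT}(t)\to\infty$. The relative throughput of $\Alg$ is
\[
T_{\Alg}=\inf\ \liminf_{t\to\infty}\frac{L_{\Alg}(t)}{L_{\OPT}(t)},
\]
where the infimum is over adversaries and $0/0=1$. For stochastic arrivals the ratio is replaced by its expectation. We write $\liminf$ because the limit need not exist; all our bounds also hold with $\limsup$.

\section{Adversarial Arrivals}
\label{sec:adv}

\subsection{Upper Bound}

The adversary proceeds in phases. It opens a phase at time $u$ (initially $u=0$) by injecting a long packet, and then observes what $\Alg$ does at time $u$.
\begin{enumerate}
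\item If $\Alg$ starts a long packet, a short packet is injected at time $u+(\gamma-1)/2$, and an error ends the phase one time unit later, which is before $u+\gamma$. The schedule $\OFF$ delivers the short packet, and $\Alg$ delivers nothing.
\item Otherwise an error ends the phase at time $u+\gamma$. The schedule $\OFF$ delivers the new long packet. $\Alg$ delivers no long packet and at most $\g$ short ones.
\end{enumerate}

\begin{theorem}
\label{t:upper}
With two packet lengths and adversarial arrivals, every deterministic online algorithm $\Alg$ has $T_{\Alg}\le\g/(\gamma+\g)$.
\end{theorem}

\begin{proof}
After $n_1$ phases of the first kind and $n_2$ of the second, $\Alg$ has delivered only short packets, so $L_{\Alg}\le n_1$ and $L_{\Alg}\le\g n_2$. Hence
\[
L_{\OFF}=n_1+\gamma n_2\ge(1+\gamma/\g)\,L_{\Alg}.
\]
Within one phase $L_{\Alg}$ grows by at most $\g$, and $L_{\OFF}$ tends to infinity. The bound follows.
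\end{proof}

\subsection{Lower Bound and SL-Preamble Algorithm}

\paragraph{Algorithm description:}
At time $0$ and at each error, if at least $\g$ short packets are pending, SL-Preamble~\cite{FGKWZ} starts a \emph{preamble}, which consists of $\g$ short packets sent back to back. Outside preambles, whenever the link is free and some packet is pending, it starts a longest pending packet.

\paragraph{Algorithm analysis:}
Write $L$ for the length delivered by SL-Preamble, which we call $\Alg$ in this subsection. A \emph{block} is either a preamble or a transmission of a long packet. Unless an error interrupts it, a block is completed within time $\gamma$ and delivers length at least $\g$.

Fix a time $t$ and a schedule $\OFF$. We cut the execution at
\[
\sigma=\min\bigl\{s\in[0,t]:\ \text{at least $\g$ short packets are pending at every time in }(s,t]\bigr\}.
\]
The set contains $t$, and it contains its infimum, so $\sigma$ is well defined. A packet that $\OFF$ delivers by time $t$ is \emph{early} if its successful transmission starts before $\sigma$, and \emph{late} otherwise. Among the blocks that $\Alg$ completes by time $t$, let $N_1$ start before $\sigma$ and let $N_2$ be the number of the others.

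\begin{lemma}
\label{l:early}
The early packets have total length at most $L(\sigma)+\gamma(N_1+2)$.
\end{lemma}

\begin{proof}
Those that $\Alg$ has delivered by time $\sigma$ have total length at most $L(\sigma)$. Call the others \emph{missed}. A missed packet is pending from the moment $\OFF$ starts it until $\sigma$. So fewer than $\g$ short packets are missed, since otherwise $\sigma$ would not be minimal. They contribute at most $\gamma$.

Let $\OFF$ start the missed long packets at times $s_1<\dots<s_m<\sigma$, and let $i\ge2$. A long packet is pending throughout $[s_1,\sigma]$. Thus at time $s_i$ the algorithm is transmitting some packet, which it started after $s_i-\gamma\ge s_1$, when a long packet was available. This transmission therefore belongs to a block. Since $\OFF$ succeeds, there is no error in $(s_i,s_i+\gamma)$, so the block is completed in $(s_i,s_i+\gamma]$. These intervals are disjoint and end by $t$, whence $m-1\le N_1$.
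\end{proof}

\begin{lemma}
\label{l:late}
The late packets have total length at most $L(t)-L(\sigma)+\gamma(N_2+1)$.
\end{lemma}

\begin{proof}
Split $(\sigma,t]$ into pieces at the errors. Each late packet is transmitted within one piece. In a piece of duration $x$, the late packets have total length at most $x$. The algorithm is never idle there and only its last transmission can remain unfinished, so it delivers at least $x-\gamma$. Thus $\OFF$ gains at most $\gamma$ on $\Alg$ in any piece.

By the choice of $\sigma$, every piece except the first opens with a preamble. At most $N_2$ of these preambles are completed. If the preamble is not completed, then $x<\g$, so only short packets fit in the piece, and $\Alg$ delivers $\lfloor x\rfloor$ of them, the most possible. Hence $\OFF$ gains in at most $N_2+1$ pieces.
\end{proof}

\begin{theorem}
\label{t:lower}
With two packet lengths, for all arrivals, errors and times $t$, SL-Preamble satisfies
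\[
L_{\OPT}(t)\le(1+\gamma/\g)\,L(t)+3\gamma .
\]
Its relative throughput under adversarial arrivals is therefore $\g/(\gamma+\g)$, which is optimal among deterministic online algorithms.
\end{theorem}

\begin{proof}
Adding the two lemmas gives $L_{\OFF}(t)\le L(t)+\gamma(N_1+N_2)+3\gamma$. Blocks are disjoint, so $N_1+N_2\le L(t)/\g$. This proves the inequality. Dividing it by $L_{\OPT}(t)\to\infty$ gives $T_{\Alg}\ge\g/(\gamma+\g)$, and Theorem~\ref{t:upper} gives equality and optimality.
\end{proof}

\section{Stochastic Arrivals}
\label{sec:stoch}

Let $\mu=\lambda p\lmin$, which in our units is the arrival rate of short packets. The policy $\SL$ starts a shortest pending packet whenever the link is free and some packet is pending. Algorithm CSL-Preamble~\cite{FGKWZ} runs SL-Preamble if $\mu\le\g/(2\gamma)$, and runs $\SL$ otherwise. We first give a deterministic bound for $\SL$. Let $a(s)$ be the number of short packets that arrive before time $s$.

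\begin{lemma}
\label{l:sl}
Let $0<c\le\g/\gamma$, and suppose that $a(s)\ge cs-K$ for all $s\ge0$. Then, for all errors and times $t$,
\[
L_{\SL}(t)\ge c\,L_{\OPT}(t)-K-2\gamma .
\]
\end{lemma}

\begin{proof}
Fix $t$ and $\OFF$. This time let $\sigma$ be the least number in $[0,t]$ such that some short packet is pending throughout $(\sigma,t]$, not necessarily the same one at all times. By minimality, every short packet that arrives before $\sigma$ is delivered by $\sigma$. So $L_{\SL}(\sigma)\ge c\sigma-K$.

Throughout $[\sigma+\gamma,t]$, $\SL$ is transmitting short packets. Suppose $\OFF$ starts a packet of length $\ell\in\{1,\gamma\}$ at a time $s\ge\sigma+\gamma$ and delivers it by $t$. Then $\SL$ delivers $\lfloor\ell\rfloor\ge c\ell$ short packets in $(s,s+\ell]$, and these intervals are disjoint. All other packets that $\OFF$ delivers by $t$ are finished by time $\sigma+2\gamma$, so their total length is at most $\sigma+2\gamma$. Therefore
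\[
L_{\SL}(t)\ge c\sigma-K+c\bigl(L_{\OFF}(t)-\sigma-2\gamma\bigr)\ge c\,L_{\OFF}(t)-K-2\gamma .\qedhere
\]
\end{proof}

\begin{theorem}
\label{t:stoch}
With two packet lengths and stochastic arrivals, the relative throughput of CSL-Preamble is at least $\g/(\gamma+\g)$ if $\mu\le\g/(2\gamma)$, and at least $\min\{\mu,\g/\gamma\}$ otherwise.
\end{theorem}

\begin{proof}
By Fatou's lemma, it suffices to prove each bound almost surely for $\liminf_t L_{\Alg}(t)/L_{\OPT}(t)$. The first bound holds in every execution, by Theorem~\ref{t:lower}. For the second, the strong law of large numbers gives $a(s)/s\to\mu$ almost surely. On this event, $K=\sup_{s\ge0}(cs-a(s))$ is finite for every $c$ with $0<c<\min\{\mu,\g/\gamma\}$. Since $L_{\OPT}(t)\to\infty$, Lemma~\ref{l:sl} shows that the lower limit is at least every such $c$.
\end{proof}

\section{Conclusions}

The analysis of SL-Preamble comes down to one inequality: up to an additive constant, the optimum is ahead of the algorithm by at most $\lmax$ per completed block. Each block delivers at least $\g\lmin$, which gives the ratio $1+\gamma/\g$. The argument relies on there being only two lengths, because before the cut all missed packets, apart from fewer than $\g$, have the largest length. We leave open whether the optimal bound of~\cite{JKL} for more lengths has an equally short proof.

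\end{document}
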